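# Connected Components of the Nearest Neighbor Data Domain Description on Poisson Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nearest neighbor domain description rule accepts an object when the $L_r$ norm of its $k$ nearest neighbor distances is within a threshold. This work asks whether a larger $k$ consolidates the accepting region or breaks it apart. The data form a homogeneous Poisson process in Euclidean space of fixed dimension $d$, the false positive rate is bounded away from 0 and 1, and $k$ is large. In this setting the expected number of bounded connected components is determined up to constant factors, uniformly in $r\in[1,\infty]$. For fixed finite $r$, the number of components per data point has order $1/k$ if $d\le2$, $(\log k)/k$ if $d=3$, and $k^{(d-5)/2}$ if $d\ge4$. For $r=\infty$ it has order $k^{d-3/2}$. Thus a larger $k$ consolidates the region only up to dimension four for a fixed finite norm, and only on the line for the maximum norm.

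**Index Terms**—Data domain description, nearest neighbor rule, distance to a measure, connected components, Poisson process.

## 1 Introduction

A one-class classifier summarizes a data set by the region of space that it accepts. In the Nearest Neighbor Domain Description (NNDD) rule of Angiulli [1], the *score* of an object is the $L_r$ norm of its distances to its $k$ nearest data points. The object is accepted when its score is at most $\theta$.

Three observations are made in [1]. For $r=1$, the accepting region of $n$ points is a union of at most $\binom nk$ convex pieces. A larger $k$ reduces the effect of noise. Finally, the measured accuracy depends little on $r$. These observations suggest a question: *into how many connected components do the pieces merge, and does a larger $k$ really give a simpler region?*

The question is answered here for uniform data. Such data have no cluster structure, so the components are created by the rule and by sampling noise alone. With the dimension $d$ and the false positive rate fixed, the number of components per data point has the following order as $k$ grows.

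| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|---|---|
| fixed $r<\infty$ | $k^{-1}$ | $k^{-1}$ | $k^{-1}\log k$ | $k^{-1/2}$ | $1$ | $k^{(d-5)/2}$ |
| $r=\infty$ | $k^{-1/2}$ | $k^{1/2}$ | $k^{3/2}$ | $k^{5/2}$ | $k^{7/2}$ | $k^{d-3/2}$ |

Both rows are cases of one formula (Theorem 1), which also covers norms varying with $k$. There are two critical dimensions for fixed finite $r$. From dimension three on, the number of components per $k$ data points is unbounded. From dimension six on, components outnumber the data, so almost all of them contain no data point.

The exponents have an informal explanation. Choose the unit of length so that a unit ball holds about $k$ points, fix $r<\infty$, and normalize the fluctuations of the score to order one. On a ball of radius $\delta\in[1/k,1]$, the score differs from an affine function by about $\delta^{3/2}$. An island of that size requires a slope below $\delta^{1/2}$ and a value within $\delta^{3/2}$ of the threshold. This suggests $\delta^{-d}\delta^{d/2}\delta^{3/2}=\delta^{(3-d)/2}$ islands per unit volume. The largest scale then dominates for $d\le2$, all scales contribute equally for $d=3$, and the smallest dominates for $d\ge4$.

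Section 2 reviews earlier work. Section 3 defines the model and states the result. Section 4 describes the score near a point. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

## 2 Related Work

Three lines of research are relevant: nearest neighbor scores, the topology of random covers, and level sets of random fields.

The scores with $r=\infty$ and $r=1$ are the outlier measures of [13] and [2]. For $r=2$ the score is, up to normalization, the empirical distance to a measure [4]. Stability and limit theorems for that function [4], [5] control its persistent topological features. They do not bound the number of short-lived components present at a given level.

For $k=1$ the components are those of a random geometric graph [12]. For $r=\infty$ the accepting region is a $k$-fold cover by balls. The closest work concerns this case. Edelsbrunner and Nikitenko [6] compute the expected numbers of cells, including critical ones, in order-$k$ Poisson–Delaunay mosaics. Their formula gives order $k^{d-1}$ order-$k$ Voronoi cells per data point, which bounds the number of convex pieces needed for any $r$. Reani and Bobrowski develop Morse theory for the $k$th neighbor distance [14] and apply it to the threshold for complete coverage [15]. As they point out in [14], this local theory does not tell whether a critical point creates or destroys a cycle. To our knowledge, the order in $k$ of the component count has not been determined before for any $r$.

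Nazarov and Sodin [9], [10] count components of zero sets of smooth Gaussian fields; see [3] for other levels. Two of their ideas are used below: forcing a component by a local barrier, and passing to large windows by the ergodic theorem. Their smoothness hypotheses are unavailable here, and it is the roughness of the score that produces the critical dimensions.

## 3 The Accepting Region

Let $B(x,\delta)$ be the closed Euclidean ball in $\mathbb R^d$, with $B(\delta)=B(0,\delta)$ and $B=B(1)$. Let $\mu$ be Lebesgue measure normalized by $\mu(B)=1$. The data set $D$ is a Poisson process of intensity $k\mu$. This choice of intensity only fixes the unit of length.

For a $k$-subset $T\subset D$, let $f_T(x)$ be the $L_r$ norm of $(|x-p|)_{p\in T}$. The score and the accepting region are
$$f=\min_T f_T,\qquad A=\{x:f(x)\le\theta\}.$$
Each $f_T$ is convex and $k^{1/r}$-Lipschitz, and $A$ is a locally finite union of the compact convex *pieces* $\{f_T\le\theta\}$. Hence any union of components of $A$ is closed, and $f=\theta$ on the boundary of each component. The *false positive rate* is $\Pr(f(0)>\theta)$.

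For a closed cube $Q$, let $N(Q)$ be the number of components of $A$ contained in $Q$. Put
$$s=\min(r,k),\qquad
\Psi_d(t)=\begin{cases}1,&d\le2,\\ \log(2t),&d=3,\\ t^{(d-3)/2},&d\ge4.\end{cases}$$

**Theorem 1.** Fix $d\ge1$ and $\alpha\in(0,1/2)$. There is $k_0$ such that the following holds for all $k\ge k_0$, all $r\in[1,\infty]$, and all $\theta$ with false positive rate in $[\alpha,1-\alpha]$. If $Q$ contains on average $n=k\mu(Q)\ge k$ data points, then
$$\mathbb E\,N(Q)\asymp\frac nk\;s^{d-1/2}\,\Psi_d(k/s),$$
with constants depending only on $d$ and $\alpha$.

**Corollary 1.** Under the same hypotheses, as $Q=[-t,t]^d$ grows, $N(Q)/n$ converges almost surely to a constant $\beta\asymp k^{-1}s^{d-1/2}\Psi_d(k/s)$. In the limit, at most a fraction $1/\beta$ of these components contain a data point.

*Proof.* For $a\in(0,\infty]$, represent each bounded component of diameter at most $a$ by its lexicographically first point. This gives a stationary ergodic point process $N_a$, of intensity $\beta_a$ per data point, and $\beta_a\uparrow\beta:=\beta_\infty$. For finite $a$,
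$$N_a([-t+a,t-a]^d)\le N(Q)\le N_\infty(Q).$$
Taking expectations and applying Theorem 1 gives the order of $\beta$. The ergodic theorem gives convergence. The last claim holds because components are disjoint. □

Reference consistency [1] tests a condensed rule only at data points. When $\beta\to\infty$, it therefore performs no test in almost all bounded components of the original rule.

Below, $k$ is large. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $d$, $\alpha$, and any moment order $q$ in use. The notation $\mathbb E[\xi;\mathcal E]$ means $\mathbb E[\xi\mathbf 1_{\mathcal E}]$. The norm is called *small* if $r\le k/K_0$ and *large* otherwise, where the constant $K_0\ge64$ is fixed in Section 6. For large norms, $k^{1/r}\le2$, and the claim is $\mathbb EN(Q)\asymp\mu(Q)k^{d-1/2}$.

Three classical inequalities are used.

- *Rosenthal* [16]. For independent centered vectors and $q\ge2$, $\mathbb E|\sum\xi_i|^q\lesssim(\sum\mathbb E|\xi_i|^2)^{q/2}+\sum\mathbb E|\xi_i|^q$. The same holds for centered Poisson sums, with integrals against the intensity on the right.
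- *Esseen* [7]. For a random vector $\xi\in\mathbb R^d$, $\sup_y\Pr(|\xi-y|\le a)\lesssim a^d\int_{|\omega|\le1/a}|\mathbb Ee^{i\omega\cdot\xi}|\,d\omega$.
- *Morrey* [8]. On a convex body $\Omega\subset\mathbb R^{d+1}$ of fixed shape, and for $q>d+1$, the oscillation of a Lipschitz function $G$ is $\lesssim\operatorname{diam}(\Omega)\,(|\Omega|^{-1}\int_\Omega|\nabla G|^q)^{1/q}$.

## 4 The Score Near a Point

### 4.1 Rescaling by the $k$th neighbor

Let $R$ be the distance from the origin to its $k$th neighbor. Put
$$P=D/R,\qquad \Gamma=kR^d,\qquad Y=|\Gamma-k|/\sqrt k,\qquad \mathcal R=\{1/2\le R\le2\}.$$
The variable $\Gamma$ has the Gamma law of shape $k$. The *inner* points of $P$ are $p_1,\dots,p_{k-1}$, independent and uniform in $B$, and $p_k$, uniform on the unit sphere. They are independent of $R$. Given $R$ and the inner points, the remaining *outer* points form a Poisson process of intensity $\Gamma\mu$ outside $B$.

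Let $g$ be the score computed from $P$, so that $f(Rx)=Rg(x)$. For finite $r$ define
$$F=g^r,\qquad \tau=(\theta/R)^r,\qquad V=F(0)=\sum_{i\le k}|p_i|^r,\qquad S=\sum_{i\le k}|p_i|^{r-2}p_i .$$
Thus $Rx$ is accepted exactly when $F(x)\le\tau$.

Put $K=k/s$ and $v=\mathbb EV$. Then $v=1+(k-1)d/(d+r)\asymp K$ and $V\ge1$. The summands of $V$ and $S$ are bounded by 1 and, for $i<k$, have second moments $\asymp1/r$. By Rosenthal's inequality, their centered partial sums have $L^q$ norms $\lesssim\sqrt K$. Moreover, for $L\ge1$,
$$u\ge\tfrac12,\quad|u-v|\le L\sqrt K\quad\Longrightarrow\quad u\gtrsim K/L^2,\quad|\log(u/v)|\lesssim L^3/\sqrt K. \tag{1}$$
Indeed, either $u\ge v/2$ or $K\lesssim L^2$. Let $\theta_0=v^{1/r}$, with $\theta_0=1$ for $r=\infty$.

**Lemma 1.** Let $I$ be an interval and $q\ge1$.

(a) $\mathbb E[(1+Y)^q;\log R\in I]\lesssim\sqrt k\,|I|$.

(b) If $I\subset[-L/\sqrt k,L/\sqrt k]$ for a fixed $L$, then $\Pr(\log R\in I)\ge c_L\sqrt k\,|I|$.

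(c) $\mathbb E[(1+R)^q;\mathcal R^c]\lesssim e^{-ck}$.

(d) $|\log(\theta/\theta_0)|\lesssim k^{-1/2}$.

*Proof.* By Stirling's formula, the density of $\log R$ at $t$ is $\asymp\sqrt k\,e^{-k(u-1-\log u)}$, where $u=e^{dt}$. This gives (a), (b), (c), and the tightness of $\sqrt k\log R$.

By (1) and $r\sqrt K\ge\sqrt k$, the variables $\sqrt k\log(g(0)/\theta_0)$ are tight, uniformly in $k$ and $r$. For $r=\infty$ they vanish. Hence $\sqrt k\log(f(0)/\theta_0)$ is uniformly tight, and the hypothesis on the false positive rate gives (d). □

Let $\Pi_1$ and $\Pi_2$ be the first and second groups of $m=\lfloor(k-1)/2\rfloor$ inner points. At most two inner points are left over. Let $V_j,S_j$ be the corresponding parts of $V,S$, and let $\Pi_0$ be the set of outer points.

Let $J_j$ count the points of $\Pi_j$ with $\big||p|-1\big|\le8/k$. The variables $J_1,J_2$ have bounded moments of every order. So does $J_0$, conditionally on $R$, on the event $\mathcal R$.

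### 4.2 An affine approximation

Let $r$ be finite and $1/k\le\delta\le1/(4r)$. Set
$$b=\sqrt{k\delta},\qquad \sigma=r\delta b,\qquad \pi(\delta)=\Big(\frac b{\sqrt K}\Big)^d\frac\sigma{\sqrt k}=(r\delta)^{d/2}\,r\delta^{3/2}.$$
Then $1\le b\le\sqrt K$ and $\sigma=(r\delta)^{3/2}\sqrt K$. The quantity $\pi(\delta)$ will be the order of the probability of an island of size $\delta$. Note that
$$\delta^{-d}\pi(\delta)=r^{d-1/2}(r\delta)^{(3-d)/2}. \tag{2}$$

For $z=(x,w)$ in $\Omega=B(\delta)\times[-2\delta,2\delta]$, put $t_w=(1+rw)^{1/r}$ and
$$\varphi_z(p)=(1+rw-|p-x|^r)_+,$$
$$\psi_z(p)=r\big(|p-x|^{r-2}(p-x),\,1\big)\mathbf 1\{|p-x|\le t_w\},$$
$$\rho_z=\varphi_z-\varphi_0-z\cdot\psi_0 .$$
Here $\psi_z=\nabla_z\varphi_z$ almost everywhere, and all three functions vanish outside $B(1+3\delta)$. The basic estimates are
$$|\psi_z|\lesssim r,\qquad\int|\psi_z-\psi_0|\,d\mu\lesssim r|z|,\qquad|\rho_z|\lesssim r|z|,\qquad\int|\rho_z|\,d\mu\lesssim r|z|^2. \tag{3}$$

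The first is immediate. For the second, $|t_w-1|\le2|w|$, so the two supports differ by measure $O(|z|)$. On their intersection, it suffices that $p\mapsto|p|^{r-2}p$ have bounded total variation on $B(1+\delta)$. For $d\ge2$ its Jacobian has norm at most $r|p|^{r-2}$, whose integral is $O(1)$. For $d=1$ the map is monotone and bounded. The last two estimates follow by integrating along the segment from $0$ to $z$.

**Lemma 2.** Let $\Pi$ be a Poisson process, or a fixed number of independent identically distributed points, with intensity measure at most $2^dk\mu$. Then
$$W(\Pi)=\sup_{z\in\Omega}\Big|\sum_{p\in\Pi}\rho_z(p)-\mathbb E\sum_{p\in\Pi}\rho_z(p)\Big|$$
satisfies $\mathbb EW(\Pi)^q\lesssim\sigma^q$ for every $q\ge1$.

*Proof.* It is enough to take $q>d+1$. Let $G(z)$ be the centered sum. It is Lipschitz, $G(0)=0$, and $\nabla G(z)$ is the centered sum of $\psi_z-\psi_0$. By (3) and Rosenthal's inequality,
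$$\mathbb E|\nabla G(z)|^q\lesssim(kr^2\delta)^{q/2}+kr^q\delta\lesssim(rb)^q.$$
Morrey's inequality concludes the proof. □

Let $\nu$ be the counting measure of $P$ minus $k\mu$, and write $\nu(\rho)=\int\rho\,d\nu$.

**Lemma 3.** For $|x|\le\delta$,
$$-\nu(\rho_{(x,0)})\le F(x)-V+r\,x\cdot S\le\max_{|w|\le2|x|}|\nu(\rho_{(x,w)})|.$$

*Proof.* The sum of the $k$ smallest of the numbers $a_p$ equals $\max_u[ku-\sum_p(u-a_p)_+]$, and the maximum is attained at the $k$th smallest (see [11]). The $k$th neighbor distance of $x$ in $P$ is within $|x|$ of 1, so its $r$th power is within $2r|x|$ of 1. Therefore
$$F(x)=\max_{|w|\le2|x|}\Big[k(1+rw)-\sum_{p\in P}\varphi_{(x,w)}(p)\Big].$$

The function $h(w)=k(1+rw)-k\int\varphi_{(x,w)}\,d\mu$ does not depend on $x$. Its derivative is $kr(1-t_w^d)$, so it is largest at $w=0$. Also $h(0)-\nu(\varphi_0)=V$ and $\nu(\psi_0)=(rS,0)$. Thus the bracket equals
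$$V-r\,x\cdot S+h(w)-h(0)-\nu(\rho_{(x,w)}).$$
Take $w=0$ for the lower bound, and use $h(w)\le h(0)$ for the upper bound. □

Put $W_j=W(\Pi_j)$, with $W_0$ centered conditionally on $R$. The quantity $\nu(\rho_z)$ is the sum of the three centered sums, the contributions of the leftover points, and
$$(2m-k)\int_B\rho_z\,d\mu+(\Gamma-k)\int_{B^c}\rho_z\,d\mu.$$
By (3), it follows that
$$\Lambda:=\sup_{z\in\Omega}|\nu(\rho_z)|\lesssim W_0+W_1+W_2+(1+Y)\sigma. \tag{4}$$

Finally, define
$$Z_0=1+Y+J_0+\frac{W_0}\sigma,\qquad Z_j=1+J_j+\frac{W_j}\sigma+\frac{|S_j|+|V_j-\mathbb EV_j|}{\sqrt K}\quad(j=1,2),$$
and $Z=\max_jZ_j$. For $j=1,2$, the variable $Z_j$ depends only on $\Pi_j$ and has bounded moments. On $\mathcal R$, the $q$th moment of $Z_0$, given $R$ and the inner points, is $\lesssim(1+Y)^q$. Moreover,
$$\Lambda\lesssim Z\sigma,\qquad|S|+|V-v|\lesssim Z\sqrt K. \tag{5}$$

## 5 The Upper Bound

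### 5.1 The finest scale and large norms

Let $J\ge1$ count the points $p\in D$ with $\big||p|-R\big|\le4/k$, called *shell points*. On $\mathcal R$ we have $J\le J_0+J_1+J_2+2$.

**Lemma 4.** The $k$ nearest neighbor sets of the points of $B(2/k)$ differ only in shell points. At most $O(J^{2d})$ components meet $B(1/k)$. Moreover, $\mathbb E[J^{2d};\mathcal R^c]\lesssim e^{-ck}$.

*Proof.* For $x\in B(2/k)$ the $k$th neighbor distance is within $2/k$ of $R$. So all points with $|p|<R-4/k$ are among its $k$ nearest neighbors, and none with $|p|>R+4/k$ is.

The bisectors of pairs of shell points cut space into $O(J^{2d})$ cells. Within $B(2/k)$, the neighbor set is constant on each open cell. By continuity, $A\cap B(1/k)$ is covered by $O(J^{2d})$ pieces, and each piece lies in one component.

Given $R$, the variable $J$ is at most $k$ plus a Poisson variable of mean $O((1+R)^d)$. Lemma 1(c) gives the last claim. □

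*Proof of the upper bound for large norms.* Cover $Q$ by $O(\mu(Q)k^d)$ balls of radius $1/k$. Every component in $Q$ has a point where $f=\theta$. By stationarity it suffices to consider $B(1/k)$.

If this ball contains such a point, then $|Rg(0)-\theta|\le2/k$. On $\mathcal R$, this confines $\log R$ to an interval of length $O(1/k)$ determined by the inner points. Bound the number of components by Lemma 4, and integrate over the outer points, then $R$, then the inner points. By Lemma 1(a), the ball contributes $O(k^{-1/2})$ in expectation. □

### 5.2 Small norms

For a constant $C_1$, let $\mathcal E_\delta$ be the event that $\mathcal R$ holds and
$$\tau\ge\tfrac12,\qquad|V-\tau|\le C_1Z\sigma,\qquad|S|\le C_1Zb.$$

**Lemma 5.** For each fixed $C_1$, $\mathbb E[Z^{2d};\mathcal E_\delta]\lesssim\pi(\delta)$.

*Proof.* A summand $\xi$ of $S_j$ is rotation invariant, with $|\xi|\le1$ and $\mathbb E|\xi|^2\asymp1/r$. For $|\omega|\le1$, its characteristic function therefore lies in $[0,1-c|\omega|^2/r]$. Esseen's inequality gives
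$$\sup_y\Pr(|S_j-y|\le a)\lesssim(a/\sqrt K)^d\qquad(a\ge1,\ j=1,2). \tag{6}$$

On $\mathcal E_\delta$, both $V$ and $\tau$ are within $O(Z\sqrt K)$ of $v$. By (1) both are $\gtrsim K/Z^2$, so $|\log(V/\tau)|\lesssim Z^3\sigma/K$. Since $rK=k$, this reads
$$|\log R-u|\lesssim Z^3\sigma/k,\qquad\text{where } u=\log\theta-r^{-1}\log V.$$
The value $u$ depends only on the inner points.

Let $t\ge1$. If $\mathcal E_\delta$ holds and $t\le Z<2t$, then $\mathcal R$ holds and, for some $j$,
$$Z_j\ge t,\qquad|S|\le Ctb,\qquad|\log R-u|\le Ct^3\sigma/k .$$
For every $q$, this has probability
$$\lesssim t^{-q}\cdot\frac{t^3\sigma}{\sqrt k}\cdot\Big(\frac{tb}{\sqrt K}\Big)^d=t^{d+3-q}\pi(\delta).$$

For $j=1$, integrate over $R$ using Lemma 1(a), over $\Pi_2$ using (6), and over $\Pi_1$ using Markov's inequality. The case $j=2$ is symmetric. For $j=0$, first apply Markov's inequality to the outer points. The resulting factor $(1+Y)^q$ is absorbed by Lemma 1(a), and (6) then applies.

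Take $q=3d+4$, multiply by $(2t)^{2d}$, and sum over $t=1,2,4,\dots$. □

*Proof of the upper bound for small norms.* For each component $X\subset Q$, choose an *anchor* $a_X$ minimizing $f$ on $X$. Define its *isolation* by
$$\Delta_X=\operatorname{dist}\big(a_X,\{x\notin X:f(x)\le f(a_X)\}\big)\in(0,\infty].$$
Three properties follow.

1. The anchor minimizes $f$ on $B(a_X,\Delta_X)$.
2. Distinct components satisfy $|a_X-a_{X'}|\ge\min(\Delta_X,\Delta_{X'})$.
3. If $\Delta_X<\infty$, then $f=\theta$ somewhere in $B(a_X,\Delta_X)$, because this ball meets two components.

Put $\eta_1=1/(64r)$. For a scale $\eta\in[1/k,\eta_1]$, apply Section 4.2 with $\delta=8\eta$. The following observation is used in each case below.

$(*)$ *On $\mathcal R$, if $f=\theta$ somewhere in $B(3\eta)$ and $|S|\lesssim Zb$, then $\mathcal E_\delta$ holds for a suitable constant $C_1$.*

Indeed, $\tau=F(x)$ for some $x\in B(\delta)$. Hence $\tau\ge(1-\delta)^r\ge1/2$, and Lemma 3 and (5) give $|V-\tau|\le r\delta|S|+\Lambda\lesssim Z\sigma$.

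The event $\mathcal R^c$ will contribute $O(e^{-ck})$ per ball or cube, by Lemmas 1(c) and 4. This is $O(\pi(\delta))$, since $\pi(\delta)\ge k^{-(d+3)/2}$. So assume $\mathcal R$.

*(Intermediate isolation.)* Consider components with $\eta\le\Delta_X<2\eta$, where $\eta=2^i/k<\eta_1$ and $i\ge0$. By property 2, the ball $B(\eta)$ holds $O(1)$ of their anchors. Suppose it holds one.

After rescaling, this anchor minimizes $F$ on a ball of radius $\delta/16$ around it, contained in $B(\delta)$. Move from the anchor by $\delta/16$ in the direction of $S$. Lemma 3 gives $r\delta|S|\le32\Lambda$, so $|S|\lesssim Zb$. Property 3 and $(*)$ yield $\mathcal E_\delta$. Covering $Q$ by balls of radius $\eta$, Lemma 5 bounds the expected number of these components by $O(\mu(Q)\delta^{-d}\pi(\delta))$.

*(Small isolation.)* Consider components with $\Delta_X<\eta=1/k$. The ball $B(\eta)$ holds $O(J^{2d})=O(Z^{2d})$ of their anchors. Suppose $a$ is one, with neighbor set $T$. As a local minimum of $f$, the point $a$ is a local, and hence global, minimum of the convex function $f_T$.

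For $x\in B(a,\eta)$, the neighbor set of $x$ differs from $T$ by at most $J$ exchanges of shell points. After rescaling, each exchange alters the sum of $r$th powers of distances from $x$ by $O(r\delta)$. Consequently
$$F(x/R)\ge F(a/R)-CJr\delta.$$
The preceding argument now gives $r\delta|S|\lesssim\Lambda+Jr\delta\lesssim Z\sigma$. Again $\mathcal E_\delta$ holds, and Lemma 5 gives the same bound.

*(Large isolation.)* Consider components with $\Delta_X\ge\eta=\eta_1$. Divide $Q$ into congruent closed cubes of diameter between $\eta/2$ and $\eta$. Mark a cube if $f=\theta$ somewhere in it. By property 2, each cube holds $O(1)$ anchors of these components.

If $a_X$ lies in an unmarked cube, then $f<\theta$ throughout that cube, so the cube lies in the interior of $X$. Walk from it through adjacent cubes in the first coordinate direction. Until a marked cube is met, every cube visited lies in the interior of $X$. Since $X\subset Q$, a marked cube is met before the walk leaves $Q$. This cube determines $X$, because its predecessor lies in $X$.

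The number of these components is thus at most a constant times the number of marked cubes. Here $b\asymp\sqrt K$, so $|S|\lesssim Zb$ holds automatically by (5). By $(*)$ and Lemma 5, a cube is marked with probability $O(\pi(\delta))$. The bound is once more $O(\mu(Q)\delta^{-d}\pi(\delta))$.

Summing (2) over the dyadic scales between $8/k$ and $1/(8r)$, together with the two end scales, gives
$$\mathbb EN(Q)\lesssim\mu(Q)\,r^{d-1/2}\,\Psi_d(k/r).\qquad\square$$

## 6 The Lower Bound

### 6.1 Small norms

An island is produced by requiring a nearly flat score, a threshold just above its value, and slightly too few points just beyond the $k$th neighbor.

**Lemma 6.** There are constants $K_1\ge4\sqrt d$ and $\gamma\in(0,1)$ such that the following holds whenever $K_1/k\le\delta\le1/(K_1r)$. With probability $\gtrsim\pi(\delta)$, some component contains $B(\gamma\delta/2)$ and is contained in $B(2\delta)$.

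*Proof.* Constants are chosen in the order $L,L',M,\gamma,K_1$.

*(Inner points.)* Take $L$ so large that $\Pr(Z_j\le L)\ge1/2$ for $j=1,2$. By Lemma 2, we may also require that $W(\Pi)\le L\sigma$ have probability at least $1/2$ for every $\Pi$ covered by that lemma.

Reflecting $\Pi_j$ through the origin preserves its law and $Z_j$, and changes the sign of $S_j$. Partition $B(L\sqrt K)$ into $O((\sqrt K/b)^d)$ cells $H$ of diameter at most $b$. By independence and the Cauchy–Schwarz inequality,
$$\Pr(Z_1,Z_2\le L,\ |S_1+S_2|\le b)\ge\sum_H\Pr(Z_1\le L,\ S_1\in H)^2\gtrsim(b/\sqrt K)^d.$$
Fix inner points in this event. Then $|S|\le3b$ and $|V-v|\lesssim\sqrt K$.

*(Radius.)* Require
$$V+L'\sigma\le\tau\le V+(L'+1)\sigma. \tag{7}$$
If $K_1$ is large relative to $L'$, then $(L'+1)\sigma\le\sqrt K$. Condition (7) then says that $\log R$ lies in an interval of length $\gtrsim\sigma/(rK)=\sigma/k$.

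By (1) and Lemma 1(d), this interval is within $O(k^{-1/2})$ of zero, with a constant independent of $L'$. So (7) has probability $\gtrsim\sigma/\sqrt k$ by Lemma 1(b). It implies $\mathcal R$ and $Y\lesssim1$, again independently of $L'$. Fix such an $R$.

*(Outer points.)* Only outer points in $U=B(1+3\delta)\setminus B$ contribute to $\nu(\rho_z)$. Their number is Poisson with mean $\lambda=\Gamma\mu(U)\asymp k\delta$. Require it to lie in
$$[\lambda-2M\sqrt\lambda,\ \lambda-M\sqrt\lambda].$$
Once $K_1$ is large relative to $M$, the central limit theorem bounds the probability of this below by a positive constant depending on $M$.

Given their number, these points are independent and uniform in $U$. Their intensity there is $\Gamma'\mu$, where $\Gamma'\le2^dk$ and $\Gamma-\Gamma'\asymp M\sqrt{k/\delta}$. With conditional probability at least $1/2$, their centered sum is at most $L\sigma$ in absolute value throughout $\Omega$. The decomposition leading to (4) then gives
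$$\nu(\rho_z)=-(\Gamma-\Gamma')\int_U\rho_z\,d\mu+O(\sigma)\qquad(z\in\Omega), \tag{8}$$
with an error constant independent of $L'$ and $M$. Choose $L'$ so that this error, plus $r\delta|S|\le3\sigma$, is at most $(L'-1)\sigma$.

*(The barrier.)* Let $|x|=\delta$. On $U$ we have $\rho_{(x,0)}=\varphi_{(x,0)}\ge0$. The points with $1<|p|\le1+\delta/8$ and $p\cdot x\ge\frac34|p||x|$ have measure $\gtrsim\delta$. They satisfy $|p-x|^2\le1-\delta/2$, so $\varphi_{(x,0)}(p)\gtrsim r\delta$. Thus $\int_U\rho_{(x,0)}\,d\mu\gtrsim r\delta^2$. By Lemma 3 and (8),
$$F(x)\ge V-L'\sigma+cM\sigma\qquad(|x|=\delta).$$
The upper bound of Lemma 3, together with (3) and (8), gives
$$F(x)\le V+(L'-1)\sigma+CM\gamma^2\sigma\qquad(|x|\le\gamma\delta).$$

Choose $M$ with $cM>2L'+1$, and then $\gamma$ with $CM\gamma^2\le1$. By (7), the ball $B(R\gamma\delta)$ is accepted and the sphere of radius $R\delta$ is rejected. Since $1/2\le R\le2$, the required component exists. Multiplying the conditional probabilities gives $\gtrsim\pi(\delta)$. □

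*Proof of the lower bound for small norms.* Fix $K_0=\max(64,K_1^2)$, so that the range of $\delta$ in Lemma 6 is nonempty.

Since $\mu(Q)\ge1$, the side of $Q$ is at least $2/\sqrt d$. Hence $Q$ contains $\gtrsim\mu(Q)\delta^{-d}$ disjoint balls of radius $2\delta$. By stationarity, it contains in expectation $\gtrsim\mu(Q)\delta^{-d}\pi(\delta)$ components of diameter in $[\gamma\delta,4\delta]$.

Use the scales $\delta=(\gamma/8)^i/(K_1r)$, $i\ge0$, that are at least $K_1/k$. Their diameter ranges are disjoint, so the counts add. Summing (2) gives
$$\mathbb EN(Q)\gtrsim\mu(Q)\,r^{d-1/2}\,\Psi_d(k/r).\qquad\square$$

### 6.2 Large norms

*Proof of the lower bound for large norms.* For each of the $2d$ signed coordinate vectors $e$, consider the cap
$$\{p\in B:\ |p|\ge1-1/k,\ |p-e|\le1/(2\sqrt d)\}.$$
Each cap has measure $\gtrsim1/k$. Assign to each its own group of $\asymp k$ inner points. With probability at least a constant $c_0>0$, every cap is occupied.

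For finite $r$ we have $v\lesssim1$. By Markov's inequality, with probability at least $c_0/2$ all caps are occupied and $V\lesssim1$. Then $1\le g(0)\le1+C/k$. This also holds for $r=\infty$, and in both cases $\theta_0=1+O(1/k)$.

Given such inner points, require $g(0)\le\theta/R\le g(0)+1/k$. By Lemma 1(b) and (d), this has probability $\gtrsim k^{-1/2}$ and implies $\mathcal R$. The origin is now accepted. Put $\delta=M/k$, and require that no outer point lie in $B(1+2\delta)$. This has conditional probability at least $e^{-CM}$.

Let $|x|=\delta$. One of the caps contains an inner point $p$ with $p\cdot x\le-\delta/(2\sqrt d)$, so that
$$|p-x|^2\ge1-2/k+\delta/\sqrt d.$$
Every $k$-subset of $P$ contains either $p$ or an outer point, and outer points are at distance at least $1+\delta$ from $x$. For a sufficiently large constant $M$, it follows that $g(x)\ge1+cM/k>\theta/R$.

Thus, with probability $\gtrsim k^{-1/2}$, the component of the origin lies in $B(2M/k)$. Packing $\gtrsim\mu(Q)k^d$ disjoint such balls in $Q$ gives $\mathbb EN(Q)\gtrsim\mu(Q)k^{d-1/2}$. This completes the proof of Theorem 1. □

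## 7 Conclusions

For homogeneous Poisson data in fixed dimension, large $k$, and a false positive rate bounded away from 0 and 1, the number of components of the NNDD accepting region has been determined up to constants for every Minkowski norm. The norm, which had little effect on accuracy in the experiments of [1], has a polynomial effect on this number. In the plane there are order $\min(r,k)^{3/2}/k$ components per data point. From dimension six on, even $r=1$ gives far more components than data points when $k$ is large.

The theorem does not give leading constants, and it does not cover nonuniform densities or false positive rates tending to zero. It also remains open how many components survive when the data are replaced by a reference consistent subset.
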